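\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\off}{off}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm d}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Local Optimality and Adaptation for Dense High-Dimensional
Covariance Alternatives with Non-Gaussian Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dense covariance alternatives, with $p/n\to\gamma$, when the
data are generated by independent innovations from an arbitrary law $F$
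with $4+\eta$ moments.  For Gaussian $F$, Hansen, Ploberger and Tong showed
that the corrected Frobenius test is optimal against a Gaussian Orthogonal
Ensemble mixture of strength $\omega$, with local shift $\omega^2\gamma/2$.
We remove the Gaussian assumption.  If $F$ has finite Fisher information
$J$, the mixture is contiguous to a product law with slightly smoothed
marginals.  Its log likelihood reduces to a Frobenius statistic of
score--observation cross-products, and the envelope for testing
independence has shift $\omega^2\gamma(1+J)/4$.  The usual Frobenius test is
therefore optimal only at the Gaussian law.  A single permutation test,
valid in finite samples for arbitrary marginals, attains the envelope for
every such $F$ and every strength.  When $F$ is known, a second information
number $K$ enters: the mixture converges to an explicit Gaussian shift if
$K<\infty$ and is asymptotically singular to the null otherwise.  In the
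Gaussian case the proof also makes the earlier expansion uniform over
bounded strengths, with remainder $O_p(n^{-1/2})$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Sums of squared sample covariances are the standard tool for deciding
whether many variables are uncorrelated.  They go back to \citet{John} and
\citet{Nagao}, and they remain usable when the dimension $p$ is comparable
to the sample size $n$ \citep{LW,Schott}.  Their null limits are known far
beyond the normal model \citep{CZZ}, and rank versions need no moments
\citep{LD}.  Their optimality theory, by contrast, has been developed for
normal data.  \citet{CM} established rate minimaxity in Frobenius norm, and
\citet{OMH13,OMH14} computed power envelopes against finitely many spikes.

For dense alternatives an exact answer was given by \citet{HPT}, henceforth
HPT.  They draw $H$ from the Gaussian Orthogonal Ensemble (GOE), set
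\begin{equation}
\Sigma_\omega^{-1}(H)=I_p+A+A^2,\qquad A=\omega H/n,
\label{eq:path}
\end{equation}
and average the Gaussian likelihood over $H$.  Their Theorem~1 states that,
for $p/n\to\gamma$, the log of the averaged likelihood ratio is
$\omega^2U_n-\omega^4\gamma^2/8+o_p(1)$, where $U_n$ is the corrected
Frobenius statistic.  The upper-tail test based on $U_n$ is then optimal,
with power $1-\Phi(z_{1-\alpha}-\omega^2\gamma/2)$.  HPT also calibrate the
test for independent non-Gaussian coordinates with $4+\eta$ moments, but
they note in their Section~6 that their optimality result does not cover
that class.  This leaves a question: \emph{what is the best attainable power
against dense alternatives when the coordinates are not Gaussian, and which
test attains it?}  We answer it for the model
$X_t=\Sigma_\omega^{1/2}(H)Z_t$, where the entries of $Z_t$ are independent
with a common law $F$.  The path, the prior and the moment condition are
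those of HPT.

Our first result identifies the likelihood.  Dense mixing has two effects.
It correlates the coordinates, and it adds to each coordinate a nearly
Gaussian disturbance with variance of order $1/n$.  The second effect is
invisible at the normal law, but otherwise the $np$ observations can detect
it.  We therefore compare the mixture $G_n(\omega)$ with a product law
$P_n(\omega)$ whose marginals have been smoothed by the same amount.  If $F$
has finite Fisher information $J$, Theorem~\ref{thm:main} gives
\[
\log\frac{\dd G_n(\omega)}{\dd P_n(\omega)}
=\omega^2U_n^*-\frac{\omega^4\gamma^2(1+J)^2}{32}+o_p(1).
\]
Here $U_n^*$ is the corrected Frobenius statistic with each product
$X_{it}X_{jt}$ replaced by $\{\psi(X_{it})X_{jt}+X_{it}\psi(X_{jt})\}/2$,
and $\psi$ is the location score of the marginal law.  The power envelope
for tests of independence is
\begin{equation}
\beta_F(\omega)
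=1-\Phi\Big(z_{1-\alpha}-\frac{\omega^2\gamma}{2}\cdot\frac{1+J}{2}\Big).
\label{eq:envelope}
\end{equation}
The density need not be symmetric, positive or twice differentiable.  The
condition $J<\infty$ cannot be relaxed, since without it the two laws are
asymptotically singular.

Our second result treats a known innovation law.  The change in the
marginals is then evidence against the null, and it adds an independent term
to the log likelihood.  Theorem~\ref{thm:known} gives the expansion and a
necessary and sufficient condition for contiguity.  Theorem~1 of HPT is the
case $F=N(0,1)$.

Our third result is adaptation.  One permutation test, with scores estimated
from the data, attains (\ref{eq:envelope}) for all $F$ with $J<\infty$ and
all $\omega$ (Theorem~\ref{thm:feasible}).  It needs no knowledge of
locations or scales and keeps its level at every sample size.  The power of
the Frobenius test does not depend on $F$, and $J>1$ unless $F$ is normal.
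The new test thus matches the Frobenius test at the normal law and is
strictly more powerful at every other law with $J<\infty$.

The closest non-Gaussian results concern low-rank signals.  \citet{LKZ} and
\citet{PWBM} showed that an entrywise score transformation improves the
detection of a spike in a Wigner matrix.  \citet{CLL} obtained the limiting
likelihood ratio for a rank-one spike in additive noise with a smooth
symmetric density.  Their limit contains both the Fisher information and a
second-order information, as does Theorem~\ref{thm:known}.  See \citet{CHL}
for more general priors, and the recent preprint \citetalias{Joint} for
tests that combine spectral and entrywise statistics.  For finite-rank
covariance spikes, \citet{JCL} improve principal component analysis by
combining the score with the identity map.  The perturbation in
(\ref{eq:path}) is multiplicative and has full rank, and we know of no
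earlier non-Gaussian likelihood limit for it.  In fixed dimension,
score--observation cross-products are familiar from independent component
models \citep{CB,IP}, and Gaussian tests of independence are known to be
dominated by rank tests \citep{HP}.

The Gaussian integration used by HPT is not available here.  We instead
derive an approximate differential equation for the mixture likelihood as a
function of $\omega^2$.  Two classical ideas lie behind it.  The score for
the variance of a random effect is a second derivative of the likelihood
\citep{Chesher}, and a local expansion survives the loss of latent variables
if its central statistic can be recovered from the observations \citep{LY}.

Section~\ref{sec:setup} introduces the experiment and the statistic.
Section~\ref{sec:likelihood} contains the likelihood theorems and the main
argument, and Section~\ref{sec:feasible} the feasible test.
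Sections~\ref{sec:scope} and~\ref{sec:discussion} describe the limits of the
results and conclude.  The appendices contain the remaining proofs.

\section{Dense alternatives and the score statistic}
\label{sec:setup}

The data form a $p\times n$ matrix $X=(X_{it})$ with columns $X_t$.

\begin{assumption}[Proportional regime]
\label{ass:gamma}
$\gamma_n=p/n\to\gamma\in(0,\infty)$ as $n\to\infty$.
\end{assumption}

\begin{assumption}[Innovations]
\label{ass:F}
The law $F$ has mean zero, unit variance and a finite absolute moment of
order $4+\eta$ for some $\eta>0$.
\end{assumption}

Both assumptions are in force throughout, $\omega>0$ and $\alpha\in(0,1)$
are fixed, and $n$ is large.  Constants $C$ may depend on $F$, $\omega$ and
the sequence $(\gamma_n)$; constants $C_\phi$ may also depend on a function
$\phi$.  We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner
product and $\off(B)$ for $B$ with its diagonal set to zero.

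\subsection{The GOE mixture with general innovations}

The matrix $H$ is symmetric, with independent $H_{ij}\sim N(0,1)$ for $i<j$
and $H_{ii}\sim N(0,2)$.  We use the standard fact that $\|H\|_F/n$ and
$\|H\|_{\op}/\sqrt n$ have bounded moments of every order.  Put
\[
m(a)=(1+a+a^2)^{-1/2}=1-\tfrac12a-\tfrac18a^2+O(a^3),
\]
so that $\Sigma_\omega^{1/2}(H)=m(\omega H/n)$.  Let $Z$ be a $p\times n$
array of i.i.d.\ variables with law $F$, independent of $H$.  We denote the
law of $Z$ by $P_n$, and the law of $m(\omega H/n)Z$ by $G_n(\omega)$.

Let $\E_0$ denote integration against $F$, and let
$\mathcal L\phi(x)=\phi''(x)-x\phi'(x)$.  Define two numbers in $[0,\infty]$
by
\begin{equation}
J=\sup(\E_0\phi')^2,\qquad K=\sup(\E_0\mathcal L\phi)^2,
\label{eq:JK}
\end{equation}
where both suprema run over $\phi\in C_c^\infty(\R)$ with $\E_0\phi^2\le1$.
By \citet[Theorem~4.2]{Huber}, $J<\infty$ if and only if $F$ has an
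absolutely continuous density $f$ with $\psi=-f'/f\in L^2(F)$, and then
$J=\E_0\psi^2$.  We set $\psi=0$ where $f=0$.  Integration by parts with a
cutoff gives
\begin{equation}
\E_0\phi'=\E_0(\phi\psi)\qquad\text{for all Lipschitz }\phi\in C^1(\R).
\label{eq:ibp}
\end{equation}
In particular $\E_0\psi=0$ and $\E_0(x\psi)=1$.  Hence $J\ge1$, with
equality only for $F=N(0,1)$.

If $K<\infty$, the Riesz theorem gives $\chi\in L^2(F)$ with
$\E_0\mathcal L\phi=\E_0(\phi\chi)$ and $\E_0\chi^2=K$.  For a smooth
density, $\chi=\{f''+(xf)'\}/f$.  Thus $K$ is a variant of the second-order
Fisher information studied by \citet{Bobkov}, and it vanishes at the normal
law.

\subsection{The matched null}

For independent $\zeta\sim F$ and $N\sim N(0,1)$, let $F_\epsilon$ be the
law of
\[
\zeta_\epsilon=e^{-\epsilon}\zeta+(1-e^{-2\epsilon})^{1/2}N,
\qquad\epsilon\ge0,
\]
and let $\E_\epsilon$ denote integration against it.  This is the
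Ornstein--Uhlenbeck flow, with generator $\mathcal L$.  The laws
$F_\epsilon$ have mean zero, unit variance and uniformly bounded $4+\eta$
moments.  For $\epsilon>0$, $F_\epsilon$ has a smooth positive density
$f_\epsilon$, with score $\psi_\epsilon=-f_\epsilon'/f_\epsilon$ and
information $J_\epsilon=\E_\epsilon\psi_\epsilon^2$.  If $J<\infty$, we put
$\psi_0=\psi$.  In that case (\ref{eq:ibp}) gives
$\E\phi'(\zeta_\epsilon)=e^\epsilon\E\{\phi(\zeta_\epsilon)\psi(\zeta)\}$,
so that $J_\epsilon\le e^{2\epsilon}J$.

The \emph{matched null} is
\begin{equation}
P_n(\omega)=F_{\epsilon_n}^{\otimes np},\qquad
\epsilon_n=\lambda_n\omega^2,\qquad\lambda_n=\frac{p+1}{8n^2}.
\label{eq:matched}
\end{equation}
To see where this choice comes from, note that under $G_n(\omega)$ the
variable $X_{it}$ receives approximately $-\frac12\sum_{j\ne i}A_{ij}Z_{jt}$
from the other coordinates.  The variance of this sum is about
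$2\epsilon_n$.  The sequence $P_n(\omega)$ belongs to the product-coordinate
null of HPT, and $P_n(\omega)=P_n$ when $F$ is normal.

\subsection{The score statistic}

For a function $\phi$, applied entrywise to $x\in\R^p$, define
\begin{equation}
\begin{aligned}
W_\phi(x)&=\tfrac12\off\{\phi(x)x^\top+x\phi(x)^\top\},\\
U_n(\phi)=U_n(\phi;X)&=\frac1{4n^2}\sum_{s\ne t}
\langle W_\phi(X_s),W_\phi(X_t)\rangle .
\end{aligned}
\label{eq:statistic}
\end{equation}
For the identity map, $U_n(\id)$ is the off-diagonal part of the statistic
$U_n$ of HPT.  The remaining part is $O_p(n^{-1/2})$ under the null (their
Appendix~C.3).  The statistic selected by the likelihood will be
$U_n^*=U_n(\psi_{\epsilon_n})$.

We approximate scores by members of
$\mathcal D=\{\phi-\E_0\phi:\phi\in C_c^\infty(\R)\}$, which is dense among
the centered functions in $L^2(F)$.  For $\phi\in\mathcal D$ we have
$|\E_\epsilon\phi|\le\epsilon\|\mathcal L\phi\|_\infty$.  In the next two
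lemmas, $Y$ is a $p\times n$ array with i.i.d.\ $F_\epsilon$ entries, where
$\epsilon\in[0,\epsilon_n]$ may vary with $n$.  Neither lemma requires
$J<\infty$.

\begin{lemma}[Null behavior]
\label{lem:null}
(i) Put $|\phi|_\epsilon^2=\var\phi(\zeta_\epsilon)+p(\E_\epsilon\phi)^2$.
For $\phi_1,\phi_2\in L^2(F_\epsilon)$,
\[
\|U_n(\phi_1;Y)-U_n(\phi_2;Y)\|_{L^2}
\le\tfrac12\gamma_n|\phi_1-\phi_2|_\epsilon\,|\phi_1+\phi_2|_\epsilon .
\]
(ii) Fix $\phi\in\mathcal D\cup\{\id\}$, and obtain $Y^\pi$ by applying an
independent uniform permutation to each row of $Y$.  Then
\[
\big(U_n(\phi;Y),U_n(\phi;Y^\pi)\big)\Rightarrow N_2(0,\tau_\phi^2I_2),
\qquad
\tau_\phi=\tfrac\gamma4\big[\E_0\phi^2+\{\E_0(x\phi)\}^2\big].
\]
\end{lemma}

\begin{lemma}[Conditional shift]
\label{lem:shift}
Fix $\phi\in\mathcal D\cup\{\id\}$ and put $c_\phi=\E_0(\phi'+x\phi)$.

(i) For every deterministic $p\times p$ matrix $B$ with $\|B\|_{\op}\le1$,
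\begin{multline*}
\E\Big|U_n(\phi;Y+BY)-U_n(\phi;Y)
-\frac{c_\phi^2}{16}\|\off(B+B^\top)\|_F^2\Big|\\
\le C_\phi(1+\|B\|_F)^4\big(n^{-1/2}+\|B\|_{\op}\big).
\end{multline*}

(ii) If $H$ is independent of $Y$ and $0\le u\le\omega^2$, then
\[
\E\Big|U_n\big(\phi;m(\sqrt uH/n)Y\big)-U_n(\phi;Y)
-\frac{u\gamma_n^2c_\phi^2}{16}\Big|\le C_\phi n^{-1/2}.
\]
\end{lemma}

Lemma~\ref{lem:shift} extends the null coupling behind Lemma~3 of HPT to
nonlinear scores and non-Gaussian arrays.

Now suppose $J<\infty$, and take $\phi\in\mathcal D$ with
$\delta=\|\phi-\psi\|_{L^2(F)}\le1$.  By (\ref{eq:ibp}) and
$J_\epsilon\le e^{2\epsilon}J$,
\[
\E_\epsilon(\phi-\psi_\epsilon)^2
=\E_\epsilon\phi^2-2\E_\epsilon\phi'+J_\epsilon\le\delta^2+o(1)
\qquad(\epsilon\to0).
\]
Since $p(\E_\epsilon\phi)^2\le C_\phi/n$ for $\epsilon\le\epsilon_n$,
Lemma~\ref{lem:null}(i) gives
\begin{equation}
\limsup_n\sup_{0\le\epsilon\le\epsilon_n}
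\|U_n(\phi)-U_n(\psi_\epsilon)\|_{L^2(F_\epsilon^{\otimes np})}\le C\delta .
\label{eq:approx}
\end{equation}
Also $c_\phi=\E_0\{\phi(\psi+x)\}$ by (\ref{eq:ibp}).  Therefore
\begin{equation}
|c_\phi-(1+J)|+|\tau_\phi-\tau|\le C\delta,
\qquad\text{where }\tau=\frac{\gamma(1+J)}4 .
\label{eq:tau}
\end{equation}

\section{Mixture likelihood and local optimality}
\label{sec:likelihood}

\begin{theorem}[Mixture likelihood for a general innovation law]
\label{thm:main}
Suppose Assumptions~\ref{ass:gamma} and~\ref{ass:F} hold.
\begin{enumerate}
\item[(i)] If $J<\infty$, then under $P_n(\omega)$,
\[
\log\frac{\dd G_n(\omega)}{\dd P_n(\omega)}
=\omega^2U_n^*-\tfrac12\omega^4\tau^2+o_p(1),
\qquad U_n^*\Rightarrow N(0,\tau^2).
\]
The laws $G_n(\omega)$ and $P_n(\omega)$ are mutually contiguous, and
$U_n^*/\tau\Rightarrow N(\omega^2\tau,1)$ under $G_n(\omega)$.
\item[(ii)] If $J<\infty$, the level-$\alpha$ Neyman--Pearson test of
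$P_n(\omega)$ against $G_n(\omega)$ differs from
$1\{U_n^*>\tau z_{1-\alpha}\}$ by $o(1)$ in $L^1$ under both laws.  Any tests
with $\limsup_n\E_{P_n(\omega)}\varphi_n\le\alpha$ satisfy
$\limsup_n\E_{G_n(\omega)}\varphi_n\le\beta_F(\omega)$.
\item[(iii)] If $J=\infty$, then $\|G_n(\omega)-P_n(\omega)\|_{\TV}\to1$ and
$\|G_n(\omega)-P_n\|_{\TV}\to1$.
\end{enumerate}
\end{theorem}

The bound in (ii) applies to every test that is asymptotically valid along
all product-coordinate null sequences with bounded $4+\eta$ moments.  This
is the sense in which the feasible test of HPT is valid.
Section~\ref{sec:feasible} shows that the bound is attained by such a test,
so the matched null is asymptotically least favorable.

\subsection{A known innovation law}

The simple null $P_n$ specifies the marginals as well as their independence.
When $F$ has a density, let $g_n(\omega)$ be the ratio of the Lebesgue
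densities of $G_n(\omega)$ and $P_n$.  When $K<\infty$, put
\[
R_n=\lambda_n\sum_{i,t}\chi(X_{it}),\qquad
\sigma^2=\frac{\gamma^2(1+J)^2}{16}+\frac{\gamma^3K}{64}.
\]

\begin{theorem}[The simple null]
\label{thm:known}
Suppose Assumptions~\ref{ass:gamma} and~\ref{ass:F} hold.
\begin{enumerate}
\item[(i)] If $K<\infty$, then $J<\infty$ and, under $P_n$,
\[
\log g_n(\omega)=\omega^2\{U_n(\psi)+R_n\}-\tfrac12\omega^4\sigma^2+o_p(1).
\]
The pair $(U_n(\psi),R_n)$ converges to independent centered normal
variables with variances $\tau^2$ and $\gamma^3K/64$.  Consequently, every
finite subexperiment indexed by $\theta=\omega^2$ converges to the Gaussian
shift $N(\theta\sigma^2,\sigma^2)$.  The test
$1\{U_n(\psi)+R_n>\sigma z_{1-\alpha}\}$ is asymptotically most powerful at
every strength, with power $1-\Phi(z_{1-\alpha}-\omega^2\sigma)$.
\item[(ii)] If $K=\infty$, then $\|G_n(\omega)-P_n\|_{\TV}\to1$ for every
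$\omega>0$.
\end{enumerate}
\end{theorem}

At the normal law $\psi=\id$, $\chi=0$, $J=1$ and $K=0$, and part (i)
becomes Theorem~1 of HPT.  That theorem is stated for finitely many
strengths and without a rate.  Our argument removes both restrictions.

\begin{corollary}
\label{cor:gaussian}
If $F=N(0,1)$, then for every $\Omega<\infty$,
\[
\sup_{0\le\omega\le\Omega}
\Big|\log g_n(\omega)-\omega^2U_n(\id)+\frac{\omega^4\gamma_n^2}8\Big|
=O_{P_n}(n^{-1/2}).
\]
\end{corollary}

\subsection{Likelihood reduction to the score statistic}
\label{sec:reduction}

We prove Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:gaussian} here.
The other assertions are proved in Appendix~\ref{app:theorems}.  Assume
$J<\infty$ and put $\theta=\omega^2$.

\medskip
\emph{Step 1: exchange smoothing for mixing.}  For $0\le u\le\theta$, put
$\epsilon(u)=\lambda_n(\theta-u)$.  Let $Y^u$ have i.i.d.\ $F_{\epsilon(u)}$
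entries, independent of $H$, and set
\[
X^u=m(\sqrt uH/n)\,Y^u .
\]
Then $X^0\sim P_n(\omega)$ and $X^\theta\sim G_n(\omega)$.  Along this path,
Gaussian noise is removed from the innovations at the rate at which mixing
supplies it.

\medskip
\emph{Step 2: differentiate along the path.}  The two effects on the
marginals cancel to leading order.  What remains is the score statistic of
the latent innovations.

\begin{lemma}[Score of the interpolation]
\label{lem:score}
Suppose $J<\infty$.  There are random variables $\Xi_u=\Xi(u,H,Y^u)$,
$0<u<\theta$, such that for all $\Psi\in C_c^\infty(\R^{p\times n})$ and
$0\le v\le\theta$,
\begin{equation}
\E\Psi(X^v)-\E\Psi(X^0)=\int_0^v\E\{\Psi(X^u)\Xi_u\}\,\dd u,
\label{eq:weak}
\end{equation}
and
\begin{equation}
\int_0^\theta\E\big|\Xi_u-U_n(\psi_{\epsilon(u)};Y^u)\big|\,\dd u\to0 .
\label{eq:score-error}
\end{equation}
For $F=N(0,1)$ the last integral is $O(n^{-1/2})$.
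\end{lemma}

The error terms involve second derivatives of $f_\epsilon$, which may
diverge as $\epsilon\to0$.  They can be integrated over $\epsilon$ because
they are controlled by the rate at which the Fisher information decreases.
This is why $J<\infty$ is the only regularity needed.

\medskip
\emph{Step 3: recover the score from the observations.}  By
(\ref{eq:approx}), we may replace $\psi_{\epsilon(u)}$ in
(\ref{eq:score-error}) by $\phi\in\mathcal D$ at a cost $C\delta$.
Lemma~\ref{lem:shift}(ii) and (\ref{eq:tau}) then replace the latent array
$Y^u$ by $X^u$:
\[
\limsup_n\int_0^\theta\E\big|\Xi_u-U_n(\phi;X^u)+u\tau^2\big|\,\dd u
\le C\delta .
\]
Let $\phi_n\in\mathcal D$ tend to $\psi$ sufficiently slowly, and put
$T_n=U_n(\phi_n)$.  Then
\begin{equation}
\int_0^\theta\E\big|\Xi_u-T_n(X^u)+u\tau^2\big|\,\dd u\to0,
\qquad
\|T_n-U_n^*\|_{L^2(P_n(\omega))}\to0 .
\label{eq:recovered}
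\end{equation}
Lemma~\ref{lem:null}(ii), (\ref{eq:approx}) and (\ref{eq:tau}) also show, on
letting $\delta\to0$, that $U_n^*\Rightarrow N(0,\tau^2)$ under
$P_n(\omega)$.

\medskip
\emph{Step 4: solve the equation.}  Each $X^u$ has a Lebesgue density, and
that of $X^0$ is positive.  Let $\ell_u$ be the density of the law of $X^u$
with respect to $P_n(\omega)$.  Let $r_u$ be the corresponding density of
the signed measure
\[
\mathcal B\mapsto
\E\big[\{\Xi_u-T_n(X^u)+u\tau^2\}1\{X^u\in\mathcal B\}\big].
\]
Conditioning on $H$ and changing variables gives versions that are jointly
measurable in $u$ and the sample.  By (\ref{eq:weak}), for each $v$,
\[
\ell_v=1+\int_0^v\{(T_n-u\tau^2)\ell_u+r_u\}\,\dd u
\qquad P_n(\omega)\text{-almost surely}.
\]
The integrand has $L^1(P_n(\omega))$ norm at most $\E|\Xi_u|$, which is
integrable in $u$.  The right side therefore defines a version of $\ell_v$
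that is absolutely continuous in $v$ for almost every sample.  Multiplying
by an integrating factor gives
\[
\ell_ve^{-vT_n+v^2\tau^2/2}-1=\int_0^ve^{-uT_n+u^2\tau^2/2}\,r_u\,\dd u,
\]
and hence
\begin{equation}
\sup_{v\le\theta}\big|\ell_ve^{-vT_n+v^2\tau^2/2}-1\big|
\le e^{\theta|T_n|+\theta^2\tau^2/2}\int_0^\theta|r_u|\,\dd u .
\label{eq:solved}
\end{equation}
Under $P_n(\omega)$ the first factor on the right is tight, and the
expectation of the second tends to zero by (\ref{eq:recovered}).  Taking
$v=\theta$ gives the expansion.  Le Cam's first and third lemmas give
mutual contiguity and the limit under $G_n(\omega)$.  This proves
Theorem~\ref{thm:main}(i).

For Corollary~\ref{cor:gaussian}, take $\theta=\Omega^2$ and $T_n=U_n(\id)$,
and use $\gamma_n^2/4$ in place of $\tau^2$.  Since $\psi_\epsilon=\id$,
Lemmas~\ref{lem:shift}(ii) and~\ref{lem:score} bound the integral in
(\ref{eq:recovered}) by $Cn^{-1/2}$.  Here $\ell_v=g_n(\sqrt v)$ almost
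surely for each $v$.  Both sides are continuous in $v$, so the equality
holds for all $v$ at once, and (\ref{eq:solved}) gives the claim.

\section{A feasible test and its local power}
\label{sec:feasible}

Let $\tilde x_i=(\tilde x_{i1},\ldots,\tilde x_{in})$ be row $i$ after
demeaning and rescaling to $\|\tilde x_i\|^2=n$.  A constant row is set to
zero.  Put $L_n=\log n$, and let $\mathcal S_n$ consist of all
$g\in C^1(\R)$ such that $|g|\le L_n$, $|g'|\le L_n$ and $g'$ is
$L_n$-Lipschitz.  We estimate the score of row $i$ by
\begin{equation}
\hat\phi_i\in\arg\max_{g\in\mathcal S_n}\hat Q_i(g),\qquad
\hat Q_i(g)=\frac1n\sum_t\{2g'(\tilde x_{it})-g(\tilde x_{it})^2\}.
\label{eq:matching}
\end{equation}
This is the score-matching criterion of \citet{Cox} and \citet{Hyv}.  A
maximizer exists by the Arzel\`a--Ascoli theorem.  The set $\mathcal S_n$ is
convex and the criterion is strictly concave in the fitted values
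$\hat\phi_i(\tilde x_{it})$.  These values are therefore unique, depend
continuously on $\tilde x_i$, and are permuted when the row is permuted.

Let $\tilde y_i$ be the demeaned vector of fitted values, and define
\begin{equation}
\tilde r_{ij}=\frac{\tilde y_i^\top\tilde x_j+\tilde x_i^\top\tilde y_j}{2n},
\qquad
\hat U_n=\frac12\sum_{i<j}(\tilde r_{ij}^2-\E_\pi\tilde r_{ij}^2).
\label{eq:feasible}
\end{equation}
Here $\E_\pi$ averages over the $(n!)^p$ ways of permuting the entries within
each row.  The test $\hat\varphi_n$ rejects when $\hat U_n$ exceeds the
$1-\alpha$ quantile of its permutation distribution.  The centering in
(\ref{eq:feasible}) does not affect this decision, and the scores need not
be refitted after a permutation.

\begin{theorem}[Exact level and adaptation]
\label{thm:feasible}
\leavevmode
\begin{enumerate}
\item[(i)] For all $n,p\ge2$, the test $\hat\varphi_n$ rejects with
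probability at most $\alpha$ whenever the rows are independent and each row
is i.i.d.\ over time.  The marginal laws may be arbitrary and may differ
across rows.  The test is invariant under $X_{it}\mapsto\mu_i+d_iX_{it}$,
$d_i>0$.
\item[(ii)] Under Assumptions~\ref{ass:gamma} and~\ref{ass:F}, for every $F$
with $J<\infty$ and every $\omega>0$, we have $\hat U_n-U_n^*=o_p(1)$ under
$P_n(\omega)$ and under $G_n(\omega)$, and
\[
\E_{G_n(\omega)}\hat\varphi_n\to\beta_F(\omega).
\]
\item[(iii)] Under the conditions of (ii), the known-scale and the fully
feasible Frobenius tests of HPT have limiting power
$1-\Phi(z_{1-\alpha}-\omega^2\gamma/2)$ against $G_n(\omega)$.  This is
strictly less than $\beta_F(\omega)$ unless $F=N(0,1)$.
\end{enumerate}
\end{theorem}

The two shifts differ by the factor $(1+J)/2$.  For example, let $\gamma=1$,
$\omega=2$ and $\alpha=0.05$.  The Frobenius test has limiting power $0.639$.
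The envelope is $0.727$ for standardized $t_5$ innovations, where $J=5/4$,
and $0.912$ for Laplace innovations, where $J=2$.  The Laplace law has
$K=\infty$, because $f'$ jumps.  It is thus a case in which the mixture can
be detected consistently if $F$ is known exactly, but not by a test that is
valid for all marginals.

\section{Scope of the theory}
\label{sec:scope}

Outside the normal model, the law of the data depends on which square root
of $\Sigma$ is applied to the innovations.  Our envelopes concern the
symmetric root, but the gain from using scores does not depend on that
choice.  Suppose $\Sigma=(I_p+B)(I_p+B)^\top$ with $\|B\|_F$ bounded and
$\|B\|_{\op}\to0$.  Since $\|BB^\top\|_F\to0$, Lemma~\ref{lem:shift}(i)
shows that $U_n(\phi)$ shifts by $c_\phi^2\|\off(\Sigma)\|_F^2/16+o_p(1)$.
This holds for every such root and every deterministic direction.

The level in Theorem~\ref{thm:feasible} holds for heterogeneous marginals.
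The power statements assume a common innovation law, up to a location and a
scale for each observed coordinate.  They are pointwise in $F$, and we claim
no rate outside the normal model.

The case $J=\infty$ includes discrete laws and the $\chi_4^2$ design in the
simulations of HPT.  For such laws Theorem~\ref{thm:main}(iii) separates the
mixture from both product nulls by statistics that depend on $F$.  We do not
analyze the power of $\hat\varphi_n$ in this noncontiguous case.

\section{Discussion}
\label{sec:discussion}

The Frobenius test has the same null limit and the same dense local power
for all the innovation laws in Theorem~\ref{thm:feasible}.  The envelope
does not: it increases with the Fisher information and is lowest at the
normal law.  This is consistent with the rigidity theorem of HPT, which
excludes free gains along sequences contiguous to the Gaussian null.  Along
those sequences $\hat\varphi_n$ agrees asymptotically with the Frobenius
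test.  Its gains occur at non-Gaussian laws, and they apply to the same
dense covariance alternatives.

\appendix

\section{Proof of Lemma~\ref{lem:null}}
\label{app:null}

Let $(\xi_t,\xi_t')$, $t\le n$, be i.i.d.\ pairs of centered,
square-integrable random vectors.  The terms $\langle\xi_s,\xi_t'\rangle$
with different sets $\{s,t\}$ are orthogonal.  Hence
\begin{equation}
\E\Big(\sum_{s\ne t}\langle\xi_s,\xi_t'\rangle\Big)^2
\le2n^2\,\E\langle\xi_1,\xi_2'\rangle^2
\le2n^2\|\cov\xi_1\|_{\op}\,\E\|\xi_1'\|^2 .
\label{eq:degenerate}
\end{equation}

\emph{Part (i).}  Let $y$ be a column of $Y$ and put
$\phi^\circ=\phi-\E_\epsilon\phi$.  For a symmetric matrix $Q$ with zero
diagonal,
\[
\langle Q,W_\phi(y)\rangle
=\sum_{i<j}Q_{ij}\{\phi^\circ(y_i)y_j+y_i\phi^\circ(y_j)\}
+(\E_\epsilon\phi)\mathbf 1^\top Qy .
\]
The summands and the last term are centered and mutually orthogonal, and the
second moment is at most $2|\phi|_\epsilon^2\|Q\|_F^2$.  Thus
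\begin{equation}
\E W_\phi(y)=0,\qquad\|\cov W_\phi(y)\|_{\op}\le2|\phi|_\epsilon^2,\qquad
\E\|W_\phi(y)\|_F^2\le p^2|\phi|_\epsilon^2 .
\label{eq:covW}
\end{equation}
Now apply (\ref{eq:degenerate}) to
\[
U_n(\phi_1;Y)-U_n(\phi_2;Y)=\frac1{4n^2}\sum_{s\ne t}
\langle W_{\phi_1-\phi_2}(Y_s),W_{\phi_1+\phi_2}(Y_t)\rangle .
\]

\emph{Part (ii).}  By (i), we may replace $\phi$ by $\phi^\circ$, and we may
assume $\tau_\phi>0$.  We use Theorem~1 of \citet{Hall}.  It states that a
sum $\sum_{i<j\le p}V(\xi_i,\xi_j)$, with i.i.d.\ $\xi_i$ and a symmetric
degenerate kernel $V$ that may depend on $p$, is asymptotically normal with
mean zero and variance $p^2\E V^2/2$, provided that
\[
\frac{\operatorname{tr}(\mathcal V^4)+p^{-1}\E V^4}{(\E V^2)^2}\to0 .
\]
Here $\mathcal V$ is the integral operator with kernel $V$, so that
$\operatorname{tr}(\mathcal V^4)\le\|\mathcal V\|_{\op}^2\E V^2$.

Write $x_i$ for row $i$.  Then $U_n(\phi)=n^{-1}\sum_{i<j}V(x_i,x_j)$, where
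\begin{equation}
V(x_1,x_2)=\frac1n\sum_{s<t}w_sw_t,\qquad
w_t=\tfrac12\{\phi(x_{1t})x_{2t}+x_{1t}\phi(x_{2t})\}.
\label{eq:kernel}
\end{equation}
This kernel is degenerate.  The $w_t$ are i.i.d.\ and centered, with bounded
fourth moments and $\E w_t^2\to2\tau_\phi/\gamma$.  Hence
$\E V^2\to2\tau_\phi^2/\gamma^2$.  Also $\E V^4\le C_\phi$, because a nonzero
term in its expansion involves at most four distinct times.

Put $b_{st}(x)=(x_s,\phi(x_s))^\top\otimes(x_t,\phi(x_t))^\top$.  For a fixed
$4\times4$ matrix $R$,
\[
V(x_1,x_2)=n^{-1}\sum_{s<t}b_{st}(x_1)^\top Rb_{st}(x_2).
\]
The $b_{st}$, $s<t$, are centered and uncorrelated, with bounded
covariances.  Bessel's inequality gives $\|\mathcal V\|_{\op}\le C_\phi/n$.
Moreover,
$\E_\pi V=\frac{n-1}2\bar b(x_1)^\top R\bar b(x_2)$, where $\bar b$ is the
average of $b_{st}$ over $s\ne t$.  Since $\E\|\bar b\|^2\le C_\phi n^{-2}$,
\begin{equation}
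\E(\E_\pi V)^2\le C_\phi n^{-2}.
\label{eq:perm-mean}
\end{equation}

Let $V^\pi$ be $V$ evaluated at the permuted rows.  For $(c_1,c_2)\ne0$,
$c_1V+c_2V^\pi$ is a degenerate kernel in the i.i.d.\ pairs $(x_i,\pi_i)$.
By the triangle inequality, its fourth moment is bounded and its operator
norm is $O(n^{-1})$.  Since $\E(VV^\pi)=\E(\E_\pi V)^2\to0$, its variance
tends to $2(c_1^2+c_2^2)\tau_\phi^2/\gamma^2$.  Hall's theorem and the
Cram\'er--Wold device complete the proof. \qed

\section{Proof of Lemma~\ref{lem:shift}}
\label{app:shift}

Put $\beta=1+\|B\|_F$ and $\rho=\|B\|_{\op}$.  For a column $y$ of $Y$, let
\[
w=By,\quad x=y+w,\quad d=\phi(x)-\phi(y),\quad
\Delta=W_\phi(x)-W_\phi(y),\quad\mu=\E\Delta .
\]
Since $\phi$ is Lipschitz, $\|d\|\le C_\phi\|w\|$.

\emph{Fluctuations.}  For every matrix $Q$,
\begin{equation}
\E\|Qy\|^4+\E\|Q\phi(y)\|^4\le C_\phi\|Q\|_F^4 .
\label{eq:fourth}
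\end{equation}
For a vector of independent centered entries, this follows from Minkowski's
inequality over the rows of $Q$.  The mean of $\phi(y)$ is covered by
$p(\E_\epsilon\phi)^2\le C_\phi$.

The matrix $\Delta$ is the symmetric off-diagonal part of
$dy^\top+\phi(y)w^\top+dw^\top$.  If $Q$ is symmetric with zero diagonal and
$\|Q\|_F=1$, then
\begin{align*}
|\langle Q,\Delta\rangle|&\le\|d\|\|Qy\|+\|Q\phi(y)\|\|w\|+\|d\|\|w\|,\\
\|\Delta\|_F&\le\|d\|\|y\|+\|\phi(y)\|\|w\|+\|d\|\|w\|.
\end{align*}
By (\ref{eq:fourth}) and the Cauchy--Schwarz inequality,
\begin{equation}
\|\mu\|_F^2+\|\cov\Delta\|_{\op}\le C_\phi\beta^4,\qquad
\E\|\Delta\|_F^2\le C_\phi p\beta^4 .
\label{eq:Delta}
\end{equation}
Write $W_t=W_\phi(Y_t)$, and let $\Delta_t^\circ$ be $\Delta-\mu$ evaluated
at column $t$.  Then
\begin{multline*}
U_n(\phi;Y+BY)-U_n(\phi;Y)=\frac{n-1}{4n}\|\mu\|_F^2\\
+\frac{n-1}{2n^2}\sum_t\langle\mu,W_t+\Delta_t^\circ\rangle
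+\frac1{4n^2}\sum_{s\ne t}\langle2W_s+\Delta_s^\circ,\Delta_t^\circ\rangle .
\end{multline*}
By (\ref{eq:degenerate}), (\ref{eq:covW}) and (\ref{eq:Delta}), each of the
last two terms has second moment at most $C_\phi\beta^8/n$.

\emph{The mean.}  Let $S=\E\{\phi(x)y^\top\}$, $a=\E\phi'(y_1)$ and
$b=\E\{y_1\phi(y_1)\}$.  Since $\E w_i^2\le\rho^2$, we have
$|S_{ii}-b|\le C_\phi\rho$.  For $k\ne i$, the variable $x_i-B_{ik}y_k$ is
independent of $y_k$ and lies within $\rho$ of $y_i$ in $L^2$.  A Taylor
expansion about it, with $\phi''$ bounded, gives
\[
S_{ik}=B_{ik}\E\phi'(x_i-B_{ik}y_k)+O(B_{ik}^2)=B_{ik}\{a+O(\rho)\}.
\]
Thus $S=bI_p+aB+S_1+S_2$, where $S_1$ is diagonal,
$\|S_1\|_{\op}\le C_\phi\rho$ and $\|S_2\|_F\le C_\phi\rho\|B\|_F$.  By
(\ref{eq:covW}), $\mu$ is the symmetric off-diagonal part of
$\E\{\phi(x)x^\top\}=S(I_p+B^\top)$.  Therefore
\[
\Big\|\mu-\frac{a+b}2\off(B+B^\top)\Big\|_F\le C_\phi\rho\|B\|_F .
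\]
Finally, $|a+b-c_\phi|\le C_\phi n^{-1/2}$.  For $\phi=\id$ the difference is
zero.  For $\phi\in\mathcal D$, the function $\phi'+x\phi$ is Lipschitz and
$\E|\zeta_\epsilon-\zeta|\le C\sqrt\epsilon$.  This proves (i).

\emph{The GOE direction.}  Let $A=\sqrt uH/n$ and $B=m(A)-I_p$.  For all
real $a$,
\[
|m(a)-1|\le\min(1,C|a|),\qquad|m(a)-1+a/2|\le Ca^2 .
\]
Hence $\|B\|_{\op}\le1$ and
\[
\big|\|\off(2B)\|_F^2-\|\off(A)\|_F^2\big|\le C\|A\|_{\op}\|A\|_F^2 .
\]
Also $\|\off(A)\|_F^2$ is $2u/n^2$ times a chi-square variable with
$p(p-1)/2$ degrees of freedom, so it lies within $C/n$ of $u\gamma_n^2$ in
$L^1$.  Apply (i) conditionally on $H$ and use the moment bounds on
$\|H\|_F$ and $\|H\|_{\op}$. \qed

\section{Proof of Lemma~\ref{lem:score}}
\label{app:score}

\subsection{Derivatives of the smoothed density}

Put $h_\epsilon=f_\epsilon''/f_\epsilon=\psi_\epsilon^2-\psi_\epsilon'$.
Differentiating the Gaussian convolution gives
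\[
\psi_\epsilon(\zeta_\epsilon)
=\frac{\E(N\mid\zeta_\epsilon)}{(1-e^{-2\epsilon})^{1/2}},\qquad
h_\epsilon(\zeta_\epsilon)
=\frac{\E(N^2-1\mid\zeta_\epsilon)}{1-e^{-2\epsilon}}.
\]
So for $0<\epsilon\le1$ and every finite $q$, both functions have
$L^q(F_\epsilon)$ norm at most $C_q/\epsilon$.  Integrating
$(\psi_\epsilon^3f_\epsilon)'$ over $\R$ gives
\begin{equation}
\E_\epsilon\psi_\epsilon^4=3\E_\epsilon(\psi_\epsilon^2\psi_\epsilon')
=\tfrac32\E_\epsilon(\psi_\epsilon^2h_\epsilon).
\label{eq:psi4}
\end{equation}
These facts hold for every $F$.  Define
\[
\kappa_\epsilon=\E_\epsilon(1+\psi_\epsilon^4+h_\epsilon^2),\qquad
\bar\kappa_\epsilon
=\E_\epsilon\{(1+x^4)(1+\psi_\epsilon^2+h_\epsilon^2)\}.
\]

\begin{lemma}
\label{lem:smoothing}
If $J<\infty$, then $\int_0^1\kappa_\epsilon\,\dd\epsilon<\infty$ and
$\int_0^1\bar\kappa_\epsilon^{1/2}\,\dd\epsilon<\infty$.
\end{lemma}

\begin{proof}
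If $\varrho_t$ is the density of $\zeta+\sqrt tN$, $t>0$, its Fisher
information has derivative $-\int\varrho_t\{(\log\varrho_t)''\}^2$ in $t$;
see \citet{McKean} or \citet[Lemma~1]{WJ}.  Since
$\zeta_\epsilon=e^{-\epsilon}(\zeta+\sqrt tN)$ with $t=e^{2\epsilon}-1$, this
becomes
\[
\frac{\dd J_\epsilon}{\dd\epsilon}
=2J_\epsilon-2\E_\epsilon(\psi_\epsilon')^2 .
\]
As $0\le J_\epsilon\le e^{2\epsilon}J$, the function
$\E_\epsilon(\psi_\epsilon')^2$ is integrable on $(0,1)$.  By
(\ref{eq:psi4}), $\E_\epsilon\psi_\epsilon^4\le9\E_\epsilon(\psi_\epsilon')^2$,
and hence $\E_\epsilon h_\epsilon^2\le16\E_\epsilon(\psi_\epsilon')^2$.  This
proves the first claim.

H\"older's inequality and Assumption~\ref{ass:F} give
\[
\E_\epsilon\{|x|^{4+\eta/2}(1+\psi_\epsilon^2+h_\epsilon^2)\}
\le C\epsilon^{-2}.
\]
Splitting $\bar\kappa_\epsilon$ at $|x|=\epsilon^{-1/8}$ therefore yields
\[
\bar\kappa_\epsilon^{1/2}
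\le C\epsilon^{-1/4}\kappa_\epsilon^{1/2}+C\epsilon^{-1+\eta/32}.
\]
Both terms are integrable, the first by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Derivatives of the matrix path}

Let $(E_\nu)$ be an orthonormal basis of the symmetric matrices.  For
symmetric $A$, put $M=m(A)$ and $\mathcal TE=M^{-1}\dd m(A)[E]$, where
$\dd m$ is the differential of the matrix function.  Define
\[
\Gamma=\sum_\nu\mathcal TE_\nu\otimes\mathcal TE_\nu,\quad
\Lambda=\sum_\nu(\mathcal TE_\nu)(\mathcal TE_\nu)^\top,\quad
D=\sum_\nu M^{-1}\dd^2m(A)[E_\nu,E_\nu].
\]
None of these depends on the basis.  The tensor
$\Gamma=\mathcal T\mathcal T^*$ acts on $p\times p$ matrices, and its entries
satisfy $\sum_j\Gamma_{ij,kj}=\Lambda_{ik}$.

Work in an eigenbasis of $A$, with eigenvalues $a_k$, and let square
brackets denote divided differences.  The Daleckii--Krein formulas
\citep[Section~V.3]{Bhatia} read
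\[
(\dd m(A)[E])_{kl}=m[a_k,a_l]E_{kl},\qquad
(\dd^2m(A)[E,E])_{kl}=2\sum_jm[a_k,a_j,a_l]E_{kj}E_{jl}.
\]
It follows that $\mathcal T$ multiplies entry $(k,l)$ by $m[a_k,a_l]/m(a_k)$,
and that $\Lambda$ and $D$ are diagonal in this basis, with
\[
\Lambda_{kk}=\sum_l\frac{(1+\delta_{kl})m[a_k,a_l]^2}{2m(a_k)^2},\qquad
D_{kk}=\sum_l\frac{(1+\delta_{kl})m[a_k,a_k,a_l]}{m(a_k)}.
\]
The function $m$ and its first three derivatives are bounded, $1/m$ is
Lipschitz, $m[0,0]=-\frac12$ and $m[0,0,0]=-\frac18$.  Let $\Pi$ be the
projection onto symmetric matrices, and put
\[
\Lambda^\circ=\Lambda-\tfrac{p+1}8I_p,\qquad
D^\circ=D+\tfrac{p+1}8I_p,\qquad\rho=\|A\|_{\op}+\|A\|_{\op}^2 .
\]
Then, for every symmetric $A$,
\begin{equation}
\|\Gamma-\Pi/4\|_{\op}\le C\rho,\qquad
\|\Lambda^\circ\|_{\op}+\|D^\circ\|_{\op}\le Cp\rho .
\label{eq:coefficients}
\end{equation}
For $A=\sqrt uH/n$ and $u\le\theta$, we have $\E\rho^2\le C/n$.

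\subsection{The exact score}

We return to the original coordinates.  Fix $\Psi\in C_c^\infty$, put
$\Psi_M(y)=\Psi(My)$, and write $\partial_{it}=\partial/\partial y_{it}$.
The coordinates of $A=\sqrt uH/n$ in the basis $(E_\nu)$ are independent
$N(0,2u/n^2)$.  So differentiation in $u$ acts on $A$ as $n^{-2}$ times the
Laplacian, and on each entry of $Y=Y^u$ as $-\lambda_n\mathcal L$.  For
$0<u<\theta$, the chain rule gives
\begin{align*}
n^2\frac{\dd}{\dd u}\E\Psi(X^u)
=\E\Big[&\sum_{s,t}\sum_{i,j,k,l}\Gamma_{ij,kl}Y_{js}Y_{lt}\,
\partial_{is}\partial_{kt}\Psi_M(Y)
+\sum_{t,i,j}D_{ij}Y_{jt}\,\partial_{it}\Psi_M(Y)\\
&-\frac{p+1}8\sum_{t,i}(\partial_{it}^2-Y_{it}\partial_{it})\Psi_M(Y)\Big].
\end{align*}
For fixed $n$, the integrand is bounded by $1+\|Y\|_F^2$ times a polynomial
in $\|H\|_F$, which justifies the differentiation.

In the first sum, add and subtract $\delta_{jl}\delta_{st}$ from
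$Y_{js}Y_{lt}$.  This produces the term
$\sum_{t,i,k}\Lambda_{ik}\partial_{it}\partial_{kt}\Psi_M$.  The last sum then
replaces $\Lambda$ by $\Lambda^\circ$ and $D$ by $D^\circ$.  Now condition on
$H$ and integrate by parts against $\mathbf f(y)=\prod_{i,t}f_\epsilon(y_{it})$,
where $\epsilon=\epsilon(u)$.  There are no boundary terms, because $\Psi_M$
has compact support.  We obtain
$\frac{\dd}{\dd u}\E\Psi(X^u)=\E\{\Psi(X^u)\Xi_u\}$, where, at $y=Y$,
\begin{equation}
\begin{aligned}
n^2\Xi_u={}&\sum_{s,t}\sum_{i,j,k,l}\Gamma_{ij,kl}
\frac{\partial_{is}\partial_{kt}
\{(y_{js}y_{lt}-\delta_{jl}\delta_{st})\mathbf f\}}{\mathbf f}\\
&+\sum_{t,i,k}\Lambda^\circ_{ik}
\frac{\partial_{it}\partial_{kt}\mathbf f}{\mathbf f}
-\sum_{t,i,j}D^\circ_{ij}\frac{\partial_{it}(y_{jt}\mathbf f)}{\mathbf f}.
\end{aligned}
\label{eq:Xi}
\end{equation}

\subsection{The remainder}

Call a pair $(i,t)$ a site.  Put $q_0=1$, $q_1=x$, $q_2=x^2-1$ and
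$e_{dr}=(q_rf_\epsilon)^{(d)}/f_\epsilon$.  Each ratio in (\ref{eq:Xi}) is a
product over the distinct sites that appear in it.  The factor at a site is
$e_{dr}$, where $d$ is the number of derivatives and $r$ the number of
multipliers at that site.  Every $e_{dr}$ with $(d,r)\ne(0,0)$ has mean zero
under $F_\epsilon$.  Hence ratios with different sets of sites are
orthogonal.  Each set of sites arises from a bounded number of terms.
Conditionally on $H$, the second moment of a linear combination of the ratios
is therefore at most $C$ times the sum of the second moments of its terms.

Call a ratio \emph{regular} if no site appears in it more than twice.  The
factors $e_{01}$, $e_{02}$ and $e_{10}=-\psi_\epsilon$ have bounded second
moments.  For $e_{11}=1-x\psi_\epsilon$ the second moment is at most
$C\kappa_\epsilon^{1/2}$, and for $e_{20}=h_\epsilon$ it is at most
$\kappa_\epsilon$.  A ratio contains at most two derivatives, so a regular
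ratio has second moment at most $C\kappa_\epsilon$.

The other ratios occur only in the first sum of (\ref{eq:Xi}), with $s=t$ and
with $i=j$ or $k=l$.  Each consists of one factor $e_{12}$, $e_{21}$ or
$e_{22}$ and at most one factor $e_{01}$ or $e_{10}$.  Its second moment is
at most $C\bar\kappa_\epsilon$.

Let $\Pi_0$ be the projection onto symmetric matrices with zero diagonal.
For $s\ne t$, $i\ne j$ and $k\ne l$, the first ratio in (\ref{eq:Xi}) equals
$\psi_\epsilon(y_{is})y_{js}\psi_\epsilon(y_{kt})y_{lt}$.  Thus the terms
with $s\ne t$ sum to exactly $n^2U_n(\psi_\epsilon;Y)$ when $\Gamma$ is
replaced by $\Pi_0/4$.  By (\ref{eq:coefficients}), and since $\Pi-\Pi_0$ has
rank $p$, the squared coefficients in $n^2\{\Xi_u-U_n(\psi_\epsilon;Y)\}$
have the following sums:
\[
\begin{array}{ll}
\text{terms with }s\ne t:&
n(n-1)\|\Gamma-\Pi_0/4\|_{\mathrm{HS}}^2\le Cn^2(p^2\rho^2+p),\\[3pt]
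\text{regular $\Gamma$-terms with }s=t:&
\text{at most }n\|\Gamma\|_{\mathrm{HS}}^2\le Cnp^2(1+\rho^2),\\[3pt]
\text{terms with }\Lambda^\circ\text{ or }D^\circ:&
n(\|\Lambda^\circ\|_F^2+\|D^\circ\|_F^2)\le Cnp^3\rho^2,\\[3pt]
\text{irregular terms}:&
\text{at most }2np\|\Gamma\|_{\op}^2\le Cnp(1+\rho^2).
\end{array}
\]
The first three have expectation $O(n^3)$, and the last has expectation
$O(n^2)$.  Hence
\[
\E\{\Xi_u-U_n(\psi_{\epsilon(u)};Y^u)\}^2
\le C\Big(\frac{\kappa_{\epsilon(u)}}n
+\frac{\bar\kappa_{\epsilon(u)}}{n^2}\Big).
\]
Take square roots and integrate, using $|\dd u|=\dd\epsilon/\lambda_n$,
$\lambda_n\asymp n^{-1}$ and the Cauchy--Schwarz inequality.  The integral in
(\ref{eq:score-error}) is at most
\[
C\Big(\int_0^{\epsilon_n}\kappa_\epsilon\,\dd\epsilon\Big)^{1/2}
+C\int_0^{\epsilon_n}\bar\kappa_\epsilon^{1/2}\,\dd\epsilon .
\]
This tends to zero by Lemma~\ref{lem:smoothing}.  For normal $F$ the
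integrands are constant, and the bound is $O(n^{-1/2})$.  In particular,
$\E|\Xi_u|$ is integrable on $(0,\theta)$.  Since $\E\Psi(X^u)$ is continuous
on $[0,\theta]$, (\ref{eq:weak}) follows. \qed

\section{Remaining proofs for Section~\ref{sec:likelihood}}
\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By part (i), the log likelihood ratio has a nondegenerate normal limit.  Its
level-$\alpha$ critical value therefore tends to
$\omega^2\tau z_{1-\alpha}-\omega^4\tau^2/2$.  The two tests can differ only
if $U_n^*$ lies within $o_p(1)$ of $\tau z_{1-\alpha}$.  This event has
vanishing probability under $P_n(\omega)$, and under $G_n(\omega)$ by
contiguity.  The Neyman--Pearson power thus tends to $\beta_F(\omega)$.  For
the last claim, apply this at a level $\alpha'>\alpha$ and let
$\alpha'\downarrow\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
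By (\ref{eq:JK}), there are $\phi\in\mathcal D$ with $\E_0\phi^2\le1$ and
$\E_0\phi'$ arbitrarily large.  Since $|\E_0(x\phi)|\le1$, the number
$c_\phi$ is also arbitrarily large.  By Lemma~\ref{lem:null}(i),
$\|U_n(\phi)\|_{L^2}\le\gamma/2+o(1)$ under both $P_n$ and $P_n(\omega)$.
Under $G_n(\omega)$, Lemma~\ref{lem:shift}(ii) gives
\[
U_n(\phi;X)=U_n(\phi;Z)+\omega^2\gamma^2c_\phi^2/16+o_p(1).
\]
Reject when $U_n(\phi)$ exceeds half of this shift.  By Chebyshev's
inequality, the limiting error probabilities are at most $Cc_\phi^{-4}$.  Now
let $c_\phi\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}(i)]
\emph{Finite information.}  By cutoffs, the identity
$\E_0\mathcal L\phi=\E_0(\phi\chi)$ extends to bounded smooth functions with
bounded derivatives.  The Ornstein--Uhlenbeck semigroup preserves this class
and commutes with $\mathcal L$, so
$\E\mathcal L\phi(\zeta_\epsilon)=\E\{\phi(\zeta_\epsilon)\chi(\zeta)\}$.
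This means that
\begin{equation}
\frac{\partial_\epsilon f_\epsilon}{f_\epsilon}
=h_\epsilon+1-x\psi_\epsilon=\E\{\chi(\zeta)\mid\zeta_\epsilon=x\},
\label{eq:chi}
\end{equation}
and this function has $L^2(F_\epsilon)$ norm at most $\sqrt K$.  With norms
taken under $F_\epsilon$, (\ref{eq:psi4}) gives
\[
\|\psi_\epsilon\|_4^2\le\tfrac32\|h_\epsilon\|_2
\le\tfrac32\big(\sqrt K+1+\|x\|_4\|\psi_\epsilon\|_4\big).
\]
Hence $J_\epsilon$ stays bounded as $\epsilon\to0$.  By (\ref{eq:JK}),
$J\le\liminf_{\epsilon\to0}J_\epsilon<\infty$.

\emph{The marginal likelihood.}  Put
$d_\epsilon=(\sqrt{f_\epsilon}-\sqrt f)/\epsilon$.  Since $f_\epsilon\to f$ in
$L^1$, integrating (\ref{eq:chi}) gives
$\|d_\epsilon\|_{L^2(\R)}\le\sqrt K/2$.  For $\phi\in C_c^\infty$,
\[
\int\phi\,d_\epsilon\,(\sqrt{f_\epsilon}+\sqrt f)
=\frac{\E_\epsilon\phi-\E_0\phi}\epsilon\to\E_0(\phi\chi).
\]
Thus $\int\phi\sqrt f\,d_\epsilon\to\frac12\E_0(\phi\chi)$.  By density and
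the norm bound, this also holds for $\phi=\chi$.  Therefore
\[
\|d_\epsilon-\tfrac12\chi\sqrt f\|_{L^2(\R)}^2
\le\tfrac K4-\tfrac K2+\tfrac K4+o(1)\to0 .
\]
This is differentiability in quadratic mean with score $\chi$.  Also
$np\lambda_n^2\to\gamma^3/64$.  Put $\varsigma^2=\gamma^3K/64$.  The standard
expansion for i.i.d.\ samples along such a path
\citep[Lemma~3.10.11]{VW} gives, under $P_n$,
\begin{equation}
\log\frac{\dd P_n(\omega)}{\dd P_n}
=\omega^2R_n-\tfrac12\omega^4\varsigma^2+o_p(1),\qquad
R_n\Rightarrow N(0,\varsigma^2).
\label{eq:marginal}
\end{equation}
So $P_n$ and $P_n(\omega)$ are mutually contiguous.

\emph{The expansion.}  For $T_n$ in (\ref{eq:recovered}),
Lemma~\ref{lem:null}(i) gives $T_n-U_n(\psi)\to0$ in $L^2(P_n)$.  By
contiguity, $U_n^*-U_n(\psi)=o_p(1)$ under both product laws.  Adding
(\ref{eq:marginal}) to Theorem~\ref{thm:main}(i) gives the expansion.

\emph{Independence.}  Let $(U,R)$ be a subsequential weak limit of
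$(U_n(\psi),R_n)$ under $P_n$.  We have shown that
$U_n(\psi)\Rightarrow N(0,\tau^2)$ under $P_n(\sqrt\theta)$ for every
$\theta>0$.  By Le Cam's third lemma,
\[
\E e^{itU+\theta R}=e^{-t^2\tau^2/2+\theta^2\varsigma^2/2}
\qquad(t\in\R,\ \theta>0).
\]
Since $R$ is normal, both sides are entire in $\theta$.  Taking $\theta$
imaginary identifies the joint law.  The statements about subexperiments and
tests follow from Slutsky's lemma and the argument for
Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}(ii)]
By Theorem~\ref{thm:main}(iii), we may assume $J<\infty$.  Choose
$\phi\in C_c^\infty$ with $\E_0\phi^2\le1$ and $c=\E_0\mathcal L\phi$
arbitrarily large.  The statistic
$(np)^{-1/2}\sum_{i,t}\{\phi(X_{it})-\E_0\phi\}$ has variance at most
$1+o(1)$ under both $P_n$ and $P_n(\omega)$.  Its mean is zero under $P_n$
and tends to $c\,\omega^2\gamma^{3/2}/8$ under $P_n(\omega)$.  Hence
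$\|P_n(\omega)-P_n\|_{\TV}\to1$.  So there are events whose probability tends
to one under $P_n$ and to zero under $P_n(\omega)$.  By
Theorem~\ref{thm:main}(i), their probability also tends to zero under
$G_n(\omega)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:feasible}}
\label{app:feasible}

Part (i) holds because every law in question is invariant under
permutations within rows, and because $\tilde x_i$ is unchanged by a change
of location and scale.

For (iii), Lemmas~\ref{lem:null}(ii) and~\ref{lem:shift}(ii), with
$\phi=\id$ and $\epsilon=0$, give
$U_n(\id)\Rightarrow N(\omega^2\gamma^2/4,\gamma^2/4)$ under $G_n(\omega)$.
Theorem~2 of HPT shows that their standardized statistics differ from
$2U_n(\id)/\gamma_n$ by $o_p(1)$ along any sequence of independent
standardized arrays that are i.i.d.\ over time and have bounded $4+\eta$
moments.  This applies to $P_n(\omega)$, and by contiguity the equivalence
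holds under $G_n(\omega)$.  The inequality is strict when $J>1$.

It remains to prove (ii).  We work under $P_n(\omega)$, where $\E_\pi$ is
conditional expectation given the order statistics of the rows.  Fix
$\phi\in\mathcal D$ with $\delta=\|\phi-\psi\|_{L^2(F)}\le1$; then
$\phi\in\mathcal S_n$ for large $n$.  Write $x_i$ for row $i$, and put
$y_i=\phi^\circ(x_i)$ with $\phi^\circ=\phi-\E_{\epsilon_n}\phi$.  A bar
denotes a row mean, a superscript $c$ a demeaned row, and
$\|a\|_n^2=n^{-1}\|a\|^2$.

\medskip
\emph{Step 1: standardization.}  Let $s_i=\|x_i^c\|_n$.  The fourth moment
bound gives $\E(s_i^2-1)^2\le C/n$.  Since
$\|\tilde x_i-x_i^c\|_n\le|s_i-1|$ and $(s_i-1)^2\le|s_i^2-1|$,
\begin{equation}
\E\|\tilde x_i-x_i^c\|_n^4+\E\|\tilde x_i-x_i\|_n^4\le C/n .
\label{eq:standardize}
\end{equation}
Always $n^{-1}\sum_t\tilde x_{it}^4\le n$, so
\[
\E\tilde x_{i1}^4\le16\E(x_{i1}^c)^4+n\Pr(s_i<1/2)\le C .
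\]

\emph{Step 2: the estimated score.}  Let $\mathsf w_i$ be the
$L^1$-Wasserstein distance between $F$ and the empirical law of
$\tilde x_i$.  The empirical law of $x_i$ is within $\|\tilde x_i-x_i\|_n$ of
the latter.  Its distance from $F_{\epsilon_n}$ has $L^2$ norm at most
$n^{-1/2}\int\{F_{\epsilon_n}(1-F_{\epsilon_n})\}^{1/2}\dd x\le Cn^{-1/2}$,
and $F_{\epsilon_n}$ is within $Cn^{-1/2}$ of $F$.  Hence
$\E\mathsf w_i^2\le Cn^{-1/2}$.

For $g\in\mathcal S_n$, the function $2g'-g^2$ is $4L_n^2$-Lipschitz.  By
(\ref{eq:ibp}), its integral against $F$ is $J-\|g-\psi\|_{L^2(F)}^2$.  The
first-order condition for (\ref{eq:matching}) on the convex set
$\mathcal S_n$ now gives
\[
\|\hat\phi_i(\tilde x_i)-\phi(\tilde x_i)\|_n^2
\le\hat Q_i(\hat\phi_i)-\hat Q_i(\phi)\le\delta^2+8L_n^2\mathsf w_i .
\]
Demeaning is a contraction and $\phi$ is Lipschitz.  With
(\ref{eq:standardize}), this yields
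\begin{equation}
\limsup_n\E\|\tilde y_i-y_i^c\|_n^4\le C\delta^4 .
\label{eq:score-estimate}
\end{equation}
The entries of $\tilde y_i$ and $y_i^c$ are bounded by $2L_n$.

\medskip
\emph{Step 3: one pair of rows.}  If $a$ and $b$ are independent
exchangeable vectors in $\R^n$ with zero sums, then
\begin{equation}
\E(n^{-1/2}a^\top b)^4
\le C\big(\E\|a\|_n^4\,\E\|b\|_n^4+n^{-1}\E a_1^4\,\E b_1^4\big).
\label{eq:perm-fourth}
\end{equation}
To see this, average over permutations of $b$ and group the index quadruples
by their pattern of coincidences.  A pattern $\mathcal P$ with $k$ blocks
contributes $a_{\mathcal P}b_{\mathcal P}(n-k)!/n!$ to the average of
$(a^\top b)^4$, where $a_{\mathcal P}$ is the sum of $a_{t_1}\cdots a_{t_4}$
over that pattern.  By inclusion--exclusion and $\sum_ta_t=0$,
$a_{\mathcal P}$ is a fixed linear combination of $\sum_ta_t^4$ and
$\|a\|^4$.  The patterns with $k\ge2$ give the first term of
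(\ref{eq:perm-fourth}), and $k=1$ gives the second.

Let $w_t$ and $V$ be as in (\ref{eq:kernel}), with $\phi^\circ$ in place of
$\phi$, and put $r_{12}=n^{-1}\sum_tw_t$.  Then $2n(\tilde r_{12}-r_{12})$ is
the sum of
\[
(\tilde y_1-y_1^c)^\top\tilde x_2+(y_1^c)^\top(\tilde x_2-x_2^c)
-n\bar y_1\bar x_2
\]
and the same expression with the rows interchanged.  The last term is
bounded in $L^4$.  For the other two, apply (\ref{eq:perm-fourth}) with
Steps~1 and~2.  This gives
$\limsup_n\|\sqrt n(\tilde r_{12}-r_{12})\|_{L^4}\le C\delta$.  Also
$\E(\sqrt nr_{12})^4=3(\E w_1^2)^2+o(1)\le C+o(1)$.  Therefore
\begin{equation}
\limsup_n\|n\tilde r_{12}^2-nr_{12}^2\|_{L^2}\le C\delta .
\label{eq:pair}
\end{equation}

\emph{Step 4: summation over pairs.}  As in Appendix~F of HPT, exact
degeneracy reduces the problem to a single pair.  Put
$\hat V=\frac n2(\tilde r_{12}^2-\E_\pi\tilde r_{12}^2)$.  A common
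permutation of both rows leaves $\tilde r_{12}$ unchanged, so averaging over
the permutations of one row already gives $\E_\pi$.  Thus $\hat V$ has
conditional mean zero given either row.  Since
$V=\frac12(nr_{12}^2-n^{-1}\sum_tw_t^2)$,
\[
\hat V-V=\tfrac12(1-\E_\pi)(n\tilde r_{12}^2-nr_{12}^2)
+\tfrac12(1-\E_\pi)\Big(\frac1n\sum_tw_t^2\Big)-\E_\pi V .
\]
The operator $1-\E_\pi$ is a contraction in $L^2$ and annihilates constants.
The three terms are controlled by (\ref{eq:pair}), by
$\var(n^{-1}\sum_tw_t^2)\le C_\phi/n$ and by (\ref{eq:perm-mean}),
respectively.  Distinct pairs of rows contribute orthogonal terms, so
\[
\limsup_n\E\{\hat U_n-U_n(\phi^\circ)\}^2
=\limsup_nn^{-2}\binom p2\E(\hat V-V)^2\le C\delta^2 .
\]
By Lemma~\ref{lem:null}(i), the same bound holds with $U_n(\phi)$.  Together
with (\ref{eq:approx}), and since $\delta$ is arbitrarily small, this proves
that $\hat U_n-U_n^*\to0$ in $L^2(P_n(\omega))$.

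\medskip
\emph{Step 5: the critical value.}  Let $X^\pi$ and $X^{\pi'}$ be two
independently permuted copies of the data.  This pair has the same law as
$(X,X^\pi)$.  By Step~4, Lemma~\ref{lem:null}(ii) and (\ref{eq:tau}),
\[
\big(\hat U_n(X^\pi),\hat U_n(X^{\pi'})\big)\Rightarrow N_2(0,\tau^2I_2).
\]
So, at each point $x$, the permutation distribution function of $\hat U_n$
has first moment tending to $\Phi(x/\tau)$ and second moment tending to
$\Phi(x/\tau)^2$.  It therefore converges in probability to $\Phi(x/\tau)$;
this is the argument of \citet{Hoeffding}.  The critical value converges in
probability to $\tau z_{1-\alpha}$.  By contiguity, this convergence and
$\hat U_n-U_n^*=o_p(1)$ also hold under $G_n(\omega)$.
Theorem~\ref{thm:main}(i) gives the limiting power. \qed

\end{document}
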